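# Nonsmooth Implicit Differentiation: The Convergence Rates from One Affine Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grazzi, Pontil and Salzo (2024) proved convergence rates for three ways of differentiating the fixed point of a piecewise smooth contraction: iterative differentiation (ITD), approximate implicit differentiation (AID-FP) and the stochastic method NSID. We give a short, elementary proof of all three rates. Each Jacobian used by a method is paired with a nearby Jacobian at the solution, and one inequality compares the two affine maps they define. The proof needs no o-minimal geometry, no calculus of set-valued maps, no perturbation bound for matrix inverses and no external convergence theorem. It also removes the definability assumption. With different step sizes, it lowers the term $\kappa^5/k$ in the stochastic rate to $\kappa^4/k$.

## 1 Introduction

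Consider a parameter $\lambda\in\mathbb R^m$ and the solution $w(\lambda)\in\mathbb R^d$ of
$$w(\lambda)=\Phi(w(\lambda),\lambda),\tag{1}$$
where $\Phi$ is a contraction in its first argument and consists of finitely many smooth pieces. In the stochastic version of the problem,
$$\Phi(u,\lambda)=G(T(u,\lambda),\lambda),\qquad T(u,\lambda)=\mathbb E[\hat T_\xi(u,\lambda)],\tag{2}$$
and $T$ can only be sampled. Proximal gradient methods lead to such equations, and gradient-based tuning of their hyperparameters calls for a generalized derivative of $w$.

Grazzi, Pontil and Salzo (2024), henceforth GPS, bound the error of three methods for computing this derivative. Their Theorem 4.1 gives linear rates for ITD and AID-FP. Their Theorems 5.5 and 5.6 give mean square rates for NSID.

**Contributions.** We reprove all three theorems, with the following simplifications.

- *Regularity.* GPS obtain their substitute for Lipschitz smoothness from an o-minimality argument, a lemma of Bolte et al. (2022) and a convex maximization over simplices. We use only the fact that an inactive piece stays inactive nearby. The same fact gives the contraction property, which GPS deduce from the theory of conservative derivatives.
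- *Deterministic rates.* We follow one matrix trajectory and build a companion trajectory inside the limit set. This treats ITD and AID-FP together and avoids the seven-part calculus of the excess in GPS, Lemma B.1.
- *Stochastic rates.* The saving is largest here. GPS perturb the parameter Jacobian and the inverse of the linear system separately, each with its own moment computation. We regard their product as the fixed point of one affine map. The inequality used for the deterministic rates then gives a pathwise bound in which all errors except the linear solver's enter through one scalar.

**Related Work.** The closest work is GPS, whose statements and algorithms we adopt. We know of no other proof of their nonsmooth rates. The framework comes from Bolte and Pauwels (2021) and Bolte et al. (2021, 2022); the last of these proves a slower linear rate for ITD. Traoré (2026) shows that the chain rule for piecewise smooth functions does not require definability either.

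Our individual tools are classical. The local inclusion of active sets and the Lipschitz continuity of piecewise smooth maps are standard (Scholtes, 2012). Inequality (3) below is the single-matrix form of GPS, Lemma B.1(vii). The recursion it generates underlies both their deterministic proof and the smooth theory (Gilbert, 1992; Grazzi et al., 2020; Mehmood et al., 2026). Our comparison of two fixed points is the usual perturbation estimate for contractions. The induction giving the rate $1/k$ follows Chung (1954), Bottou et al. (2018) and Grazzi et al. (2021). What we add is an arrangement in which these tools suffice.

## 2 Preliminaries

**Notation.** We use the Euclidean norm for vectors and the operator norm for matrices. The *excess* of a set $\mathcal X$ over a set $\mathcal Y$ is $e(\mathcal X,\mathcal Y)=\sup_{X\in\mathcal X}\operatorname{dist}(X,\mathcal Y)$.

The parameter $\lambda$ is a fixed, arbitrary point of an open set $O\subset\mathbb R^m$, and we omit it. Thus $F(u)$ means $F(u,\lambda)$, while $F'(u)=[\partial_1F(u),\partial_2F(u)]$ is the Jacobian in both variables. All constants may depend on $\lambda$.

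A block matrix $A=[A_1,A_2]\in\mathbb R^{d\times(d+m)}$ acts on $X\in\mathbb R^{d\times m}$ by
$$A(X)=A_1X+A_2 .$$
For two such matrices, $A(X)-A^\circ(Y)=A_1(X-Y)+(A-A^\circ)(Y)$. Since the norm of a block is at most the norm of the whole matrix,
$$\boxed{\ \|A(X)-A^\circ(Y)\|\le\|A_1\|\,\|X-Y\|+(1+\|Y\|)\,\|A-A^\circ\|.\ }\tag{3}$$

### 2.1 Piecewise Smooth Maps

**Definition 2.1.** A continuous map $F\colon\mathbb R^d\times O\to\mathbb R^d$ is *piecewise $L$-smooth* if at every point it equals one of finitely many maps $F_1,\dots,F_r$, each defined on $\mathbb R^d\times O$ and having an $L$-Lipschitz Jacobian. We set
$$I_F(u)=\{i: F_i(u)=F(u)\},\qquad D_F(u)=\operatorname{co}\{F_i'(u): i\in I_F(u)\}.$$

The next lemma, proved in Appendix A, contains everything we need about such maps.

**Lemma 2.2.** *Let $F$ be piecewise $L$-smooth.*

*(i) Let $x\in\mathbb R^d$ and $M=\max_{i}\min_{j\in I_F(x)}\|F_i'(x)-F_j'(x)\|$. There is $R>0$ such that, for every $u\in\mathbb R^d$, each $A\in D_F(u)$ has a companion $A^\circ\in D_F(x)$ with*
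$$\|A-A^\circ\|\le\Big(L+\frac MR\,\mathbf 1\{\|u-x\|>R\}\Big)\|u-x\|.\tag{4}$$

*(ii) If $\|A_1\|\le\ell$ for all $u$ and all $A\in D_F(u)$, then $u\mapsto F(u)$ is $\ell$-Lipschitz.*

## 3 Derivatives of the Fixed Point

**Main assumption.** We use Assumption 3.1 of GPS without its definability requirement.

**Assumption 3.1.** The map $\Phi$ is piecewise $L$-smooth, and $\|A_1\|\le q<1$ for all $u$ and all $A\in D_\Phi(u)$.

By Lemma 2.2(ii), $\Phi$ is a $q$-contraction. Let $w$ be its fixed point, and put
$$\kappa=\frac1{1-q},\qquad B=\max_{A\in D_\Phi(w)}\|A_2\|.$$

**The limit sets.** The methods approximate the sets
$$D^{\rm imp}_w=\{Y: Y=A(Y)\text{ for some }A\in D_\Phi(w)\},$$
$$D^{\rm fix}_w=\{A(Y): A\in D_\Phi(w),\ Y\in D^{\rm fix}_w\}.\tag{5}$$
By definition, $D_w^{\rm fix}$ is the unique nonempty compact solution of (5). Such a solution exists for every compact family of affine $q$-contractions (Bolte et al., 2022, Theorem 1). Under the hypotheses of GPS, both sets are conservative derivatives of $w(\cdot)$. This explains their interest, but our proofs do not use it.

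The largest norm $s$ of an element of $D_w^{\rm fix}$ satisfies $s\le qs+B$, and so does the norm of any element of $D_w^{\rm imp}$. Hence
$$\|Y\|\le\kappa B\qquad\text{for all }Y\in D^{\rm fix}_w\cup D^{\rm imp}_w.\tag{6}$$

## 4 Deterministic Rates for ITD and AID-FP

**Iterative Differentiation.** From $w_0\in\mathbb R^d$ and $D_{w_0}=\{0\}$, ITD computes
$$w_t=\Phi(w_{t-1}),\qquad D_{w_t}=\{A(X): A\in D_\Phi(w_{t-1}),\ X\in D_{w_{t-1}}\}.$$

**Approximate Implicit Differentiation.** From any approximation $w_t$ of $w$ and $D^0_{w_t}=\{0\}$, AID-FP computes
$$D^k_{w_t}=\{A(X): A\in D_\Phi(w_t),\ X\in D^{k-1}_{w_t}\}.$$

**Convergence Guarantees.** Let $M$ be as in Lemma 2.2(i) for $F=\Phi$ and $x=w$, and let $R$ be any radius for which (4) holds. Since $D_\Phi(w)$ is compact, these are exactly the radii allowed by GPS, Lemma 3.2. Put
$$\Delta_t=\|w_t-w\|,\qquad\delta(t)=\mathbf 1\{\Delta_t>R\},\qquad\bar\delta(t)=\frac1t\sum_{i=0}^{t-1}\delta(i).$$

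**Theorem 4.1 (ITD and AID-FP).** *Let Assumption 3.1 hold.*

*(i) For $t\ge1$, ITD satisfies*
$$e(D_{w_t},D^{\rm fix}_w)\le\kappa Bq^t+(1+\kappa B)\Big(L+\frac MR\bar\delta(t)\Big)\Delta_0\,t\,q^{t-1}.$$

*(ii) For $t,k\ge0$, AID-FP satisfies*
$$e(D^k_{w_t},D^{\rm fix}_w)\le\kappa Bq^k+(1+\kappa B)\Big(L+\frac MR\delta(t)\Big)\frac{1-q^k}{1-q}\,\Delta_t.$$

*(iii) If $w_t=\Phi(w_{t-1})$ for all $t\geq1$, then $\Delta_t\le q\Delta_{t-1}\le q^t\Delta_0$. Moreover, $\delta(t)=\mathbf 1\{t<\tau\}$ for some integer $\tau\ge0$, and $\delta(t)\le\bar\delta(t)\le1$.*

The proof is in Appendix B. Theorem 4.1 of GPS has $\kappa(1+B)$ in place of $1+\kappa B$, so it follows because $\kappa\ge1$.

## 5 Stochastic Rates for NSID

We turn to problem (2), where the next assumption replaces Assumption 3.1. All selections and estimators are taken to be measurable.

**Assumption 5.1.** The maps $T$ and $G$ are piecewise $L_T$- and $L_G$-smooth, and $T'$ and $G'$ are selections of $D_T$ and $D_G$. For all $u$, the first blocks of the elements of $D_T(u)$ and $D_G(u)$ have norms at most $q_T$ and $q_G$ respectively, where $q_T,q_G\le1$ and $q_Tq_G\le q<1$.

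GPS take $\{q_T,q_G\}=\{q,1\}$. By Lemma 2.2(ii), $T$ is $1$-Lipschitz and $\Phi$ is a $q$-contraction. As in GPS, the derivative of $\Phi$ is now given by the chain rule:
$$D_\Phi(u)=\{[P_1Q_1,\ P_1Q_2+P_2]: P\in D_G(T(u)),\ Q\in D_T(u)\}.$$
Its elements act by $X\mapsto P(Q(X))$. We define $B$ and the limit sets from this $D_\Phi$, and (6) remains valid.

**Assumption 5.2.** For every $u$, the estimators $\hat T_\xi(u)$ and $\hat T'_\xi(u)=[\partial_1\hat T_\xi(u),\partial_2\hat T_\xi(u)]$ have means $T(u)$ and $T'(u)$, and
$$\operatorname{Var}[\hat T_\xi(u)]\le\sigma_1+\sigma_2\|u-T(u)\|^2,\qquad\operatorname{Var}[\partial_j\hat T_\xi(u)]\le\sigma_j'\quad(j=1,2).$$

The variance of a matrix is that of the vector of its entries. If it is measured in operator norm instead, replace $\sigma_2'$ below by $\min\{d,m\}\sigma_2'$.

**The estimator.** Let $w_t$ and $y$ be random vectors in $\mathbb R^d$. Draw a batch of $J\ge1$ independent copies of $\xi$, independently of $(w_t,y)$. Write $\bar T$ and $\partial_2\bar T$ for the batch averages of $\hat T_\xi$ and $\partial_2\hat T_\xi$, and set
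$$P=G'(\bar T(w_t)),\qquad Q=[\partial_1T(w_t),\ \partial_2\bar T(w_t)].\tag{7}$$
The first block of $Q$ is exact and the second is sampled. A stochastic solver returns an approximation $v_k$ of
$$\bar v=(I-Q_1^\top P_1^\top)^{-1}y,$$
and the estimator of GPS is
$$g=S^\top v_k,\qquad S=P_1Q_2+P_2.$$
Let $\mathcal F$ be the $\sigma$-algebra generated by $w_t$, $y$ and the batch.

**Assumption 5.3.** There are $b\ge0$ and sequences $\rho(t)\to0$ and $\sigma(k)\to0$ such that

(i) $\mathbb E[\Delta_t^2]\le\rho(t)$;

(ii) $\mathbb E[\|v_k-\bar v\|^2\mid\mathcal F]\le\sigma(k)\|y\|^2$;

(iii) $\mathbb E[\|y\|^2\mid w_t]\le b^2$.

This is Assumption 5.4 of GPS. We have written out the independence of the batch and the conditioning in (ii) in the form that their proof uses.

**Convergence Guarantees.** Let $C_T$ and $C_G$ be the constants $L+M/R$ from Lemma 2.2(i), for $T$ at $w$ and for $G$ at $T(w)$ respectively. Put
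$$h=1+\max_{A\in D_T(w)}\|A_2\|,\qquad a=\|w-T(w)\|.$$

**Theorem 5.4 (arbitrary solvers).** *Under Assumptions 5.1–5.3,*
$$\mathbb E\big[\operatorname{dist}(g,(D^{\rm imp}_w)^\top y)^2\big]\le Cb^2\Big[\sigma(k)+\big(\kappa^4+\sigma(k)\big)\Big(\frac1J+\rho(t)\Big)\Big],\tag{8}$$
*where $C$ depends only on $B,h,a,C_T,C_G,\sigma_1,\sigma_2,\sigma_2'$. Since $\rho$ is bounded, the right side is $b^2\,O\big(\sigma(k)+\kappa^4(J^{-1}+\rho(t))\big)$.*

NSID uses the following solver. It draws independent copies $\xi_1,\xi_2,\dots$ of $\xi$, independently of $\mathcal F$, and iterates
$$v_0=0,\qquad v_i=(1-\eta_i)v_{i-1}+\eta_i\big(\partial_1\hat T_{\xi_i}(w_t)^\top P_1^\top v_{i-1}+y\big).\tag{9}$$

**Theorem 5.5 (NSID).** *Let Assumptions 5.1, 5.2 and 5.3(i),(iii) hold, and put $\mu=1-q$. Suppose that $0<\beta\le\bar\beta\le\gamma$ and*
$$\frac{\beta}{\gamma+i}\le\eta_i\le\frac{\bar\beta}{\gamma+i},\qquad\theta:=2\mu\beta-(\mu^2+2\sigma_1')\frac{\bar\beta^2}{\gamma}>1.\tag{10}$$
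*Then iteration (9) satisfies Assumption 5.3(ii), and hence (8), with*
$$\sigma(k)=\frac K{\gamma+k},\qquad K=\kappa^2\max\Big\{\gamma,\frac{2\sigma_1'\bar\beta^2}{\theta-1}\Big\}.$$
*In particular, let $\rho(t)=O(\kappa^\alpha/t)$ with $\alpha>0$, and let $\eta_i=\beta/(\gamma+i)$.*

*(a) For $\beta=2/(1-q^2)$ and $\gamma=\beta(1+2\sigma_1'\kappa^2)$, the mean square error is*
$$O\Big(\frac{\kappa^5}k+\frac{\kappa^4}J+\frac{\kappa^{4+\alpha}}t\Big).$$

*(b) For $\beta=2\kappa$ and $\gamma=\beta(1+2\sigma_1'\kappa)$, the same bound holds with $\kappa^4/k$ in place of $\kappa^5/k$.*

Both theorems are proved in Appendix C. They give Theorems 5.5 and 5.6 of GPS, whose step sizes are those of (a). With $k=J=t$, a mean square error $\epsilon$ is reached within $O(\kappa^{5+\alpha}/\epsilon)$ samples under (a), and within $O(\kappa^{4+\alpha}/\epsilon)$ under (b).

**Remark 5.6.** GPS abbreviate their step sizes as $\eta_i=\Theta(1/i)$ and specify them in their Lemma D.3. Condition (10) covers the whole range of that lemma, as we check in Appendix C. Some restriction on the constants is necessary. Take $d=m=1$, $G(u)=u$, $\hat T_\xi(u,\lambda)=qu+\lambda$, $y=1$ and $\eta_i=\beta/(\gamma+i)$ with $\gamma\ge\beta$. The squared error is $\kappa^2\prod_{i\le k}(1-\mu\eta_i)^2\asymp k^{-2\mu\beta}$, which is not $O(1/k)$ if $2\mu\beta<1$. If $2\mu\beta>1$, then (10) holds for all large $\gamma$.

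## 6 Conclusions

Nonsmoothness enters these rates only through Lemma 2.2, which follows from continuity and the finiteness of the set of pieces. Once companions are chosen, inequality (3) controls the derivative error. It is applied along a trajectory for ITD and AID-FP, and at two fixed points for NSID. As in GPS, the ratio $M/R$ need not be bounded uniformly in $\lambda$, so these estimates alone do not give rates for an outer optimization over $\lambda$.

# Appendices

Appendix A proves Lemma 2.2. Appendices B and C prove the deterministic and the stochastic rates, and are independent of each other.

## A The Auxiliary Lemma

**Proof of Lemma 2.2.** Fix $x$. By continuity, the finitely many relations $F_i(x)\ne F(x)$, $i\notin I_F(x)$, persist near $x$. So there is $R>0$ with
$$I_F(u)\subset I_F(x)\qquad\text{whenever }\|u-x\|\le R.\tag{11}$$

(i) For each $i$, choose $j(i)\in I_F(x)$ minimizing $\|F_i'(x)-F_j'(x)\|$. Write $A$ as a convex combination and keep its weights:
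$$A=\sum_{i\in I_F(u)}\alpha_iF_i'(u),\qquad A^\circ=\sum_{i\in I_F(u)}\alpha_iF'_{j(i)}(x)\in D_F(x).$$
For $i\in I_F(u)$,
$$\|F_i'(u)-F'_{j(i)}(x)\|\le L\|u-x\|+\|F_i'(x)-F'_{j(i)}(x)\|.$$
If $\|u-x\|\le R$, the last term vanishes by (11). Otherwise it is at most $M\le M\|u-x\|/R$. Averaging over $i$ gives (4).

(ii) For $u$ near $x$, (11) gives $F(u)-F(x)=F_i(u)-F_i(x)$ for some $i\in I_F(x)$. Each of these finitely many pieces has $\|\partial_1F_i(x)\|\le\ell$, so
$$\|F(u)-F(x)\|\le(\ell+o(1))\|u-x\|\qquad\text{as }u\to x.$$
This holds at every $x$. Hence, for any $z,z'$, the continuous function $s\mapsto\|F(z+s(z'-z))-F(z)\|$ has upper right Dini derivative at most $\ell\|z'-z\|$ everywhere. The mean value inequality on $[0,1]$ gives the claim. ∎

## B Deterministic Differentiation

**Proof of Theorem 4.1.** We begin with (iii). Since $\Phi$ is a $q$-contraction, $\Delta_t\le q\Delta_{t-1}$, so $\Delta_t$ is nonincreasing and tends to $0$. Let $\tau$ be the first $t$ with $\Delta_t\le R$. Then $\delta(t)=\mathbf 1\{t<\tau\}$ is nonincreasing, which gives $\delta(t)\le\bar\delta(t)\le1$.

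Every matrix produced by either method is the endpoint $X_n$ of a trajectory
$$X_0=0,\qquad X_{i+1}=A^{(i)}(X_i),\qquad A^{(i)}\in D_\Phi(u_i).$$
For ITD, $n=t$ and $u_i=w_i$. For AID-FP, $n=k$ and $u_i=w_t$.

Let $A^{(i)\circ}\in D_\Phi(w)$ be companions as in (4). Start from any $Y_0\in D^{\rm fix}_w$ and set $Y_{i+1}=A^{(i)\circ}(Y_i)$. Every $Y_i$ lies in $D^{\rm fix}_w$ by (5), so $\|Y_i\|\le\kappa B$ by (6). Applying (3) at each step yields
$$\operatorname{dist}(X_n,D^{\rm fix}_w)\le\|X_n-Y_n\|\le\kappa Bq^n+(1+\kappa B)\sum_{i=0}^{n-1}q^{n-1-i}\|A^{(i)}-A^{(i)\circ}\|.$$
For ITD, (4) and (iii) bound the $i$-th summand by $(L+\frac MR\delta(i))\,q^{t-1}\Delta_0$. For AID-FP, (4) bounds it by $(L+\frac MR\delta(t))\,q^{k-1-i}\Delta_t$. Summing proves (i) and (ii). ∎

## C Stochastic Differentiation

**Proof of Theorem 5.4.**

*A pathwise bound.* Let $P^\circ\in D_G(T(w))$ and $Q^\circ\in D_T(w)$ be nearest points to the matrices $P$ and $Q$ of (7). Put
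$$\varepsilon=\|P-P^\circ\|+\|Q-Q^\circ\|.$$
As a sum of distances to fixed sets, $\varepsilon$ is $\mathcal F$-measurable.

Apply (3) to $P,P^\circ$ and then to $Q,Q^\circ$. Since $\|P_1\|\le1$, $\|P_1\|\|Q_1\|\le q$ and $1+\|Q^\circ(Y)\|\le h+\|Y\|$, all matrices $X,Y$ satisfy
$$\|P(Q(X))-P^\circ(Q^\circ(Y))\|\le q\|X-Y\|+(h+\|Y\|)\,\varepsilon.\tag{12}$$
Taking $X=Y=0$ gives $\|S\|\le B+h\varepsilon$.

Now take $X$ and $Y$ to be the fixed points of the contractions $P\circ Q$ and $P^\circ\circ Q^\circ$. Then $Y\in D^{\rm imp}_w$, and the left side of (12) equals $\|X-Y\|$. With (6), this gives $\|X-Y\|\le\kappa^2(h+B)\varepsilon$.

Since $X=(I-P_1Q_1)^{-1}S$, we have $X^\top y=S^\top\bar v$. Therefore $g-Y^\top y=S^\top(v_k-\bar v)+(X-Y)^\top y$, and
$$\operatorname{dist}(g,(D^{\rm imp}_w)^\top y)\le(B+h\varepsilon)\|v_k-\bar v\|+\kappa^2(h+B)\,\varepsilon\|y\|.$$

*Expectations.* Square the last bound, condition on $\mathcal F$ and use Assumption 5.3(ii),(iii):
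$$\mathbb E\big[\operatorname{dist}(g,(D^{\rm imp}_w)^\top y)^2\big]\le3B^2b^2\sigma(k)+3(h+B)^2\big(\sigma(k)+\kappa^4\big)\,\mathbb E[\varepsilon^2\|y\|^2].\tag{13}$$

It remains to bound the last expectation. Apply Lemma 2.2(i) to $P\in D_G(\bar T(w_t))$ and to $T'(w_t)\in D_T(w_t)$. Since $T$ is $1$-Lipschitz and $Q$ differs from $T'(w_t)$ only in its second block,
$$\varepsilon\le(C_G+C_T)\Delta_t+C_G\|\bar T(w_t)-T(w_t)\|+\|\partial_2\bar T(w_t)-\partial_2T(w_t)\|.$$
Given $(w_t,y)$, each of the last two differences is an average of $J$ independent centered terms. Also $\|w_t-T(w_t)\|\le a+2\Delta_t$. Assumption 5.2 therefore gives
$$\mathbb E[\varepsilon^2\mid w_t,y]\le3(C_G+C_T)^2\Delta_t^2+\frac3J\Big(C_G^2\big(\sigma_1+\sigma_2(a+2\Delta_t)^2\big)+\sigma_2'\Big)\le c\Big(\Delta_t^2+\frac1J\Big),$$
where $c$ depends only on $a,C_T,C_G,\sigma_1,\sigma_2,\sigma_2'$. The right side is a function of $w_t$ alone. Hence Assumption 5.3(i),(iii) yields
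$$\mathbb E[\varepsilon^2\|y\|^2]\le cb^2\big(\rho(t)+1/J\big).$$
Substituting in (13) proves (8). ∎

**Proof of Theorem 5.5.**

*The solver.* Work conditionally on $\mathcal F$. Put $N=Q_1^\top P_1^\top$ and $\hat N_i=\partial_1\hat T_{\xi_i}(w_t)^\top P_1^\top$. Then $\|N\|\le q$, $\bar v=N\bar v+y$ and $\|\bar v\|\le\kappa\|y\|$. By (9),
$$v_i-\bar v=\big((1-\eta_i)I+\eta_iN\big)(v_{i-1}-\bar v)+\eta_i(\hat N_i-N)v_{i-1}.$$
Since $\eta_i\le1$, the first matrix has norm at most $1-\mu\eta_i$. Given the past, the last term is centered and has second moment at most $\eta_i^2\sigma_1'\|v_{i-1}\|^2$.

Let $s_i=\mathbb E[\|v_i-\bar v\|^2\mid\mathcal F]$ and $n=\gamma+i$. Using $\|v_{i-1}\|^2\le2\|v_{i-1}-\bar v\|^2+2\kappa^2\|y\|^2$, then (10) and the definition of $K$, we get
$$s_i\le\big((1-\mu\eta_i)^2+2\sigma_1'\eta_i^2\big)s_{i-1}+2\sigma_1'\eta_i^2\kappa^2\|y\|^2\le\Big(1-\frac\theta n\Big)s_{i-1}+\frac{(\theta-1)K\|y\|^2}{n^2}.$$
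Here $1-\theta/n\ge0$, because it dominates the preceding nonnegative coefficient.

We have $s_0=\|\bar v\|^2\le K\|y\|^2/\gamma$. If $s_{i-1}\le K\|y\|^2/(n-1)$, then
$$s_i\le K\|y\|^2\,\frac{(n-\theta)+(\theta-1)}{n(n-1)}=\frac{K\|y\|^2}n.$$
By induction, Assumption 5.3(ii) holds with $\sigma(k)=K/(\gamma+k)$.

*The step sizes.* Let $\bar\beta=\beta$. Lemma D.3 of GPS allows $\beta>1/(1-q^2)$ and $\gamma\ge\beta(1+2\sigma_1'\kappa^2)$. In this range $(\mu^2+2\sigma_1')\beta/\gamma\le\mu^2$, so
$$\theta\ge\beta(2\mu-\mu^2)=\beta(1-q^2)>1.$$
In particular, $\theta\ge2$ in case (a). In case (b), $(\mu^2+2\sigma_1')\beta/\gamma\le\mu$, so $\theta\ge\mu\beta=2$.

In both cases $\beta\le2\kappa$ and $\gamma\ge2\sigma_1'\kappa\beta$, so $2\sigma_1'\beta^2\le2\gamma$. Hence $K\le2\kappa^2\gamma$, and
$$\sigma(k)\le2\kappa^2\min\{1,\gamma/k\}.$$
The right side of (8) is therefore at most
$$Cb^2\Big[\frac{2\kappa^2\gamma}k+3\kappa^4\Big(\frac1J+\rho(t)\Big)\Big].$$
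Finally, $\gamma=O(\kappa^3)$ in case (a) and $\gamma=O(\kappa^2)$ in case (b), which gives the stated rates. ∎
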